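# Slicing Is Optimal: A Tight Tradeoff Between Cost and Variance in Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced score matching trains an unnormalized model with a noisy gradient, whose variance falls as $1/M$ when $M$ passes through the network are spent on each data point. It uses the network only through Hessian-vector products, so one may hope to do better by looking inside. We show that no algorithm improves this tradeoff by a polynomial factor, unless the Orthogonal Vectors conjecture is false and satisfiability of branching programs admits an exponential speedup. For networks of size $S$, batches of size $N$, and any polynomially growing $M$ with $NM^2\le S$, matching the mean squared gradient error of $M$ slices takes $(NMS)^{1-o(1)}$ time. The algorithm may be biased and adaptive, may read every weight, and may preprocess the network for any polynomial time. The bound extends to fitted parameters and to all differentiable surrogate losses. Its main ingredient is unconditional: any estimator as accurate as $M$ slices can be made to cancel its own noise, and then computes exact Jacobians in dimension proportional to $M$.

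## 1 INTRODUCTION

Score matching (Hyvärinen, 2005) avoids the partition function of a model at the price of a Hessian trace. Song et al. (2019) replace this trace by an average over $M$ random projections, or *slices*. The cost of a training step then grows linearly in $M$, and the added variance falls as $1/M$. The same device is used to train continuous normalizing flows (Grathwohl et al., 2019).

Slicing treats the network as a black box. Several competing methods open the box: they propagate approximate curvature through each layer (Kingma and LeCun, 2010), inject noise at hidden nodes (Martens et al., 2012), or reorganize the chain rule (Li et al., 2023). One could also learn a control variate in advance, or share work across a batch. Could some method of this kind give the accuracy of $M$ slices for the price of $M^{0.99}$?

Existing lower bounds leave this question open. Those for trace estimation (Wimmer et al., 2014; Meyer et al., 2021) assume that the matrix is accessible only through queries. The argument of Martens et al. (2012) allows access to the weights, but concerns exact computation. Hardness of exact computation usually says little about estimates as noisy as those used in training.

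We show that the answer is no, under a standard assumption of fine-grained complexity. The proof has two parts. First, we show that for the score matching gradient, noisy estimation is as hard as exact computation. We build a model in which a data point carries a guess for a Jacobian, and both the gradient and its slicing noise are proportional to the error of that guess. Second, we show that the exact $m\times m$ Jacobian of a network of size $S$ can aggregate nearly $mS$ pairwise comparisons, although the network has room for only $S$ of them.

Together these steps determine the optimal dependence on batch size, accuracy and network size simultaneously, and slicing attains it. The result concerns worst-case networks and polynomial factors. It leaves room for constant-factor gains and for gains on special architectures.

## 2 BACKGROUND

Let $f(\mathbf x;\boldsymbol\theta)$ be an unnormalized log-density on $\mathbb R^D$, and let $\mathbf x_1,\dots,\mathbf x_N$ be a batch of data. We write $H_i(\boldsymbol\theta)=\nabla_{\mathbf x}^2f(\mathbf x_i;\boldsymbol\theta)$. All norms are Euclidean or Frobenius.

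### 2.1 SLICED SCORE MATCHING

The score matching objective on the batch is

$$
\hat J(\boldsymbol\theta)=T(\boldsymbol\theta)+\frac1{2N}\sum_{i=1}^N\|\nabla_{\mathbf x}f(\mathbf x_i;\boldsymbol\theta)\|^2,
\qquad
T(\boldsymbol\theta)\triangleq\frac1N\sum_{i=1}^N\operatorname{tr}H_i(\boldsymbol\theta).
$$

The second term and its gradient take a constant number of passes per data point. The expensive quantity is $G\triangleq\nabla_{\boldsymbol\theta}T(\boldsymbol\theta)$.

The variance-reduced method of Song et al. (2019) keeps the second term exact. It draws independent Rademacher vectors $\mathbf v_{ij}$ and estimates $G$ by

$$
\hat G_M\triangleq\frac1{NM}\sum_{i=1}^N\sum_{j=1}^M\nabla_{\boldsymbol\theta}\,\mathbf v_{ij}^\intercal H_i(\boldsymbol\theta)\mathbf v_{ij}.
$$

For symmetric $H$, the variable $\mathbf v^\intercal H\mathbf v$ has mean $\operatorname{tr}H$ and variance $2\sum_{k\ne l}H_{kl}^2$ (Hutchinson, 1990). Therefore

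$$
\mathbb E\|\hat G_M-G\|^2=\frac VM,
\qquad
V\triangleq\frac2{N^2}\sum_{i=1}^N\sum_{k\neq l}\|\nabla_{\boldsymbol\theta}H_{i,kl}\|^2. \tag{1}
$$

Projection noise of this kind is also the source of the $1/M$ term in the asymptotic covariance of their Theorem 3.

We say that a randomized algorithm **matches $M$ slices** if, on every instance, its output $\hat G$ satisfies

$$
\mathbb E\|\hat G-G\|^2\le V/M. \tag{2}
$$

The algorithm need not be unbiased, linear or differentiable.

### 2.2 MODEL OF COMPUTATION

A *graph* is a straight-line program with inputs, integer constants, and binary addition and multiplication gates. Its size is the number of nodes, including inputs. An instance consists of a graph for $f$, integer parameters and integer data. Restricting to such simple networks only strengthens a lower bound. Softplus networks are treated in Section 4.3.

An instance has *precision* $L$ if, for each data point, all nodes have value at most $2^L$ after every input and constant $c$ is replaced by $|c|+2$. This bounds both the magnitudes and the degree. Algorithms run on a word RAM, and we allow them any fixed polynomial dependence on $L$. On a graph of size $S$, automatic differentiation computes $\hat G_M$ with $O(NMS)$ arithmetic operations (Baur and Strassen, 1983; Pearlmutter, 1994).

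**Hardness Assumption.** In the *pair problem* we are given $n$ left items and $n$ right items. A left item $a$ is a sequence of matrices $A_1(a),\dots,A_d(a)\in\{0,1\}^{d\times d}$, where $d\geq2$. A right item $b$ is a sequence $B_1(b),\dots,B_d(b)$ of the same form. The task is to decide whether

$$
Q(a,b)\triangleq\big[A_1(a)B_1(b)\cdots A_d(a)B_d(b)\big]_{11}
$$

is nonzero for some pair. Trying all pairs takes $n^2d^{O(1)}$ time.

**Assumption 1.** *For no $\varepsilon>0$ does the pair problem have a bounded-error algorithm running in time $n^{2-\varepsilon}d^{O(1)}$.*

Either of two established conjectures implies Assumption 1.

- *Orthogonal Vectors in moderate dimension* (Gao et al., 2017). This asserts that an orthogonal pair between two lists of $n$ vectors in $\{0,1\}^d$ cannot be detected in time $n^{2-\varepsilon}d^{O(1)}$. Take $A_t=\begin{pmatrix}1-a_t&a_t\\0&0\end{pmatrix}$ and $B_t=\begin{pmatrix}1&0\\1-b_t&0\end{pmatrix}$, padded with zeros. Then $Q(a,b)=\prod_t(1-a_tb_t)$.
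- *Hardness of branching-program satisfiability* (Abboud et al., 2016). This implies that satisfiability of layered nondeterministic branching programs with $k$ variables, and width and length at most $d$, cannot be decided in time $2^{(1-\varepsilon)k}d^{O(1)}$. Let the items be the assignments to the two halves of the variables. Give each layer's transition matrix to the half containing its variable, and give the identity to the other half.

Several related hypotheses were reported false in 2026, including the 3SUM, APSP and exponential time hypotheses (Alman and Vassilevska Williams, 2026; see also MIT Hardness Group, 2026). We use none of them. To our knowledge, both conjectures above remain open.

## 3 REMOVING THE NOISE OF A GRADIENT ESTIMATOR

Suppose a graph $\mathcal C$ computes $(\mathbf z,\mathbf w)\mapsto C(\mathbf w)\mathbf z$, where $C(\mathbf w)$ is an $m\times m$ matrix. Jacobian-vector and Hessian-vector products have this form. Writing down $C(\mathbf w)$ column by column takes $m$ passes. We will recover it from noisy score matching gradients instead.

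A data point is $\mathbf x=(\mathbf z,\mathbf w,Z,\mathbf u)$, where $Z\in\mathbb R^{m\times m}$ is a guess for $C(\mathbf w)$ and $\mathbf u\in\mathbb R^N$ selects an output layer. The parameters are $m\times m$ matrices $\boldsymbol\theta=(\Theta_1,\dots,\Theta_N)$, and

$$
f(\mathbf x;\boldsymbol\theta)\triangleq\sum_{i=1}^Nu_i\,\big(C(\mathbf w)\mathbf z-Z\mathbf z\big)^\intercal\Theta_i\,\mathbf z. \tag{3}
$$

Let $\mathbf e_i$ be the $i$-th standard basis vector. On the batch $\mathbf x_i=(\mathbf 0,\mathbf w_i,Z_i,\mathbf e_i)$, a calculation in Appendix A.2 gives

$$
G=(G_1,\dots,G_N),\qquad G_i=\frac2N\big(C(\mathbf w_i)-Z_i\big),\qquad V=(m-1)\|G\|^2. \tag{4}
$$

The error that (2) permits is thus proportional to the error of the current guess. As the guess improves, the estimator is obliged to become more accurate at the same cost.

> **Algorithm 1** Noise Removal
>
> **Require:** $\mathcal C$, points $\mathbf w_1,\dots,\mathbf w_N$, precision $L_0$, number of rounds $R$
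> 1. Set $Z_i\leftarrow0$ for all $i$.
> 2. Repeat $R$ times, with independent randomness:
>    - Obtain $\hat G$ for model (3) at $\boldsymbol\theta=\mathbf 0$ on the batch $(\mathbf 0,\mathbf w_i,Z_i,\mathbf e_i)_{i\le N}$.
>    - Set $Z_i\leftarrow Z_i+\frac N2\hat G_i$. Round each entry to the nearest integer and clip it to $[-2^{L_0},2^{L_0}]$.
> 3. **Return** $Z_1,\dots,Z_N$.

**Theorem 1 (Noise removal).** *Let $\mathcal C$ have size $S_0$ and precision $L_0$ at the integer points $(\mathbf 0,\mathbf w_i)$. Let $0<\delta<1/2$ and $R=L_0+\lceil\log_4(Nm^2/\delta)\rceil$. If the estimator matches $M\ge16m$ slices, then Algorithm 1 returns exactly $C(\mathbf w_1),\dots,C(\mathbf w_N)$ with probability at least $1-\delta$. All calls use one graph of size at most $S_0+16Nm^2$, and have precision $O(R)$.*

Theorem 1 needs no complexity assumption. For example, taking $C$ to be a product of two dense matrices shows that matching $16m$ slices is as hard as multiplying $m\times m$ integer matrices, up to factors polynomial in $R$. A tight bound requires a more elaborate graph, which we construct next.

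## 4 THEORETICAL ANALYSIS

This section states the lower bound and its consequences. Complete proofs are in Appendix A.

### 4.1 OPTIMALITY OF SLICING

**Theorem 2 (Optimality).** *Fix rationals $\mu>0$ and $\nu\ge0$ with $\nu+2\mu\le1$, and put $M=\lfloor S^\mu\rfloor$ and $N=\lfloor S^\nu\rfloor$. Let $\varepsilon>0$ and $c\geq1$. Under Assumption 1, no algorithm matches $M$ slices on graphs of size at most $S$ and batches of size $N$ in time*

$$
O\big((NMS)^{1-\varepsilon}L^c\big),
$$

*even after preprocessing the graph for time $O((SL)^c)$. This holds already for the instances used by Algorithm 1, where $f$ is linear in $\boldsymbol\theta$ and $\boldsymbol\theta=\mathbf 0$.*

*Sketch of proof.* Index a group of left items by grid points and interpolate their matrices by polynomials $A_t(X)$. Do the same for a group of right items to obtain $B_t(Y)$. We want to sum the $(1,1)$ entry of $\prod_tA_t(X)B_t(Y)$ over the grid. This polynomial has about $m^2$ coefficients, and we can spend only about $m$ nodes on the group.

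We therefore let the network store polynomials in $X$ alone, and replace each $Y_l$ by the operator $\tau X_l\,\partial/\partial X_l$. Both kinds of factor can then be applied in nearly linear time. They no longer commute with each other's variables, but the resulting error is a low-degree polynomial in $\tau$ that vanishes at zero. The matrices of this network for a few nonzero $\tau$ determine the desired sum by extrapolation (Lemmas 1 and 2).

About $S/m$ groups of right items fit in one graph, and the batch holds $N$ groups of left items. By Theorem 1, a few calls to the estimator process nearly $NMS$ pairs. A polynomial saving per call contradicts Assumption 1. ∎

**Remark 1.** The exponent $\mu$ can be arbitrarily small, so the bound applies when the number of slices is tiny compared with the network. Since $\nu$ can be positive, it also excludes polynomial savings from sharing work or coupling projections within a batch.

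**Remark 2.** Preprocessing covers compiler optimizations of the graph, and control variates computed or learned from it in polynomial time.

**Remark 3.** The choice of benchmark is immaterial. On the hard instances the model score vanishes at the data, so sliced score matching with and without variance reduction coincide. Gaussian slices replace $m-1$ by $m+1$ in (4), which changes only constants.

### 4.2 FITTED PARAMETERS AND SURROGATE LOSSES

An algorithm could avoid gradients and output fitted parameters directly. Consider a model linear in $\boldsymbol\theta$ with a ridge penalty, as in the output layer of the kernel exponential families in Song et al. (2019). Let $\hat{\boldsymbol\theta}$ minimize $\hat J(\boldsymbol\theta)+\frac12\|\boldsymbol\theta\|^2$, and let $\hat{\boldsymbol\theta}_M$ minimize its sliced version.

**Corollary 1.** *Under Assumption 1, no algorithm with the resources of Theorem 2 outputs, on every such instance, a vector $\tilde{\boldsymbol\theta}$ with*

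$$
\mathbb E\|\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta}\|^2\le\mathbb E\|\hat{\boldsymbol\theta}_M-\hat{\boldsymbol\theta}\|^2 .
$$

Another possibility is a new random loss whose *value* is accurate, with no promise about its gradient. The sliced estimate of $T(\boldsymbol\theta)$ has variance $U(\boldsymbol\theta)/M$, where

$$
U(\boldsymbol\theta)\triangleq\frac2{N^2}\sum_{i=1}^N\sum_{k\ne l}H_{i,kl}(\boldsymbol\theta)^2.
$$

**Corollary 2.** *Suppose each graph and batch is assigned a random, almost surely differentiable function $\ell$ with $\mathbb E(\ell(\boldsymbol\theta)-T(\boldsymbol\theta))^2\le U(\boldsymbol\theta)/M$ for all real $\boldsymbol\theta$. Under Assumption 1, no algorithm with the resources of Theorem 2 outputs a sample of $\nabla\ell(\boldsymbol\theta)$.*

Thus no trainable surrogate with the variance of $M$ slices offers a polynomially cheaper training step.

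### 4.3 CONNECTION TO OTHER METHODS

**Score Estimation and Continuous Flows.** Sliced score estimation and continuous normalizing flows apply projections to the divergence of a vector field $\mathbf h$. Let the $\mathbf z$-block of $\mathbf h$ be $\sum_iu_i\Theta_i^\intercal(C(\mathbf w)-Z)\mathbf z$, and let its other coordinates be zero. On our batches, the exact and sliced gradients of the mean divergence are half of those for (3). Theorems 1 and 2 therefore hold for this task too, with step size $N$ in Algorithm 1.

**Softplus Networks.** For $N=1$ we can drop $\mathbf u$ and treat $\mathbf w$ and $Z$ as fixed weights. Then $\mathbf y=(C-Z)\mathbf z$ is computed by a linear network. For $\rho(t)=\log(1+e^t)$, each linear unit can be written as $t=\rho(t)-\rho(-t)$. Each output product $y_kz_l$ can be replaced by $4[\rho(y_k+z_l)-\rho(y_k)-\rho(z_l)]$, which has the same gradient and Hessian at zero. This preserves (4) and increases the size by a constant factor. So the bound for $N=1$ holds for ordinary softplus networks. Here we do not allow preprocessing, because the weights change between calls.

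**Fast Matrix Multiplication.** Many slices can be pushed through a wide dense layer at an asymptotic discount (Coppersmith, 1982). Theorem 2 shows that this discount has no analogue for general graphs. Our hard networks alternate convolutions with position-dependent channel mixing.

## 5 RELATED WORK

### 5.1 LOWER BOUNDS FOR TRACES

**Query Models.** Wimmer et al. (2014) prove optimality results for trace estimation from quadratic-form queries. Meyer et al. (2021) give nearly matching upper and lower bounds for positive semidefinite matrices accessed by matrix-vector products. These results are unconditional and concern the scalar trace. They do not apply to algorithms that can read the network.

**Access to the Weights.** The closest earlier work is Martens et al. (2012, Section 6). They reduce matrix multiplication to the exact Hessian diagonal and deduce a superlinear bound for bounded-depth arithmetic circuits. Song et al. (2019) cite this as motivation for slicing. Musco et al. (2018) reduce triangle detection to high-accuracy approximation of spectral sums of explicit matrices. Neither result gives a tight tradeoff between passes and variance.

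### 5.2 ORIGINS OF THE TECHNIQUES

Subtracting a current estimate and estimating the residual is classical iterative refinement. Its Monte Carlo form goes back to Halton (1962), and Bafna and Vyas (2021) use accuracy amplification in hardness proofs for linear systems. What we add is model (3), which forces every competitor of slicing to support such refinement.

Lemma 2 combines several known ideas. Encoding a list by low-degree polynomials follows Williams (2016). Recovering a differential operator from its action on monomials appears in van der Hoeven (2002). Removing a small parameter by interpolation is due to Bini (1980). The expectation that a narrow chain of linear maps can simulate quadratically many independent computations came from the tensor degenerations of Vrana and Christandl (2017).

## 6 CONCLUSION

Under Assumption 1, random projections achieve the best possible tradeoff between cost and gradient variance in score matching, up to subpolynomial factors. Inspecting the network, preprocessing it and sharing work within a batch do not improve the worst case.

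Two cases remain open. One is the range $NM^2>S$, where the gradient has too few coordinates to carry all the residuals. The other is estimation of the scalar trace by an algorithm that supplies no gradient, such as one used only for evaluation.

## A PROOFS

### A.1 NOTATIONS

We write $[k]=\{0,\dots,k-1\}$. The symbols $X$ and $Y$ denote tuples of $r$ variables, and $X^\alpha=\prod_lX_l^{\alpha_l}$. The *individual degree* of a polynomial is its largest degree in any one variable. A polynomial of individual degree less than $k$ is determined by its values on any product of $r$ sets of $k$ distinct field elements. The integer $r\ge3$ is a constant, and implied constants may depend on it.

### A.2 NOISE REMOVAL

*Proof of Theorem 1.*

**Step 1: the identities (4).** Put $E_i=C(\mathbf w_i)-Z_i$. The function (3) is homogeneous of degree two in $\mathbf z$. At $\mathbf z=\mathbf 0$, all its first derivatives in $\mathbf x$ therefore vanish, as do all second derivatives outside the $(\mathbf z,\mathbf z)$ block. At $\mathbf x_i$ that block is $E_i^\intercal\Theta_i+\Theta_i^\intercal E_i$. Its trace is $2\langle E_i,\Theta_i\rangle$, so $G_i=2E_i/N$.

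Let $\mathbf v\in\{\pm1\}^m$ be the $\mathbf z$-block of a slice. The sliced trace at $\mathbf x_i$ is $2(E_i\mathbf v)^\intercal\Theta_i\mathbf v$, whose gradient in $\Theta_i$ is $2E_i\mathbf v\mathbf v^\intercal$. Since $\|\mathbf v\|^2=m$ and $\mathbb E[\mathbf v\mathbf v^\intercal]=I$, we have $\mathbb E(\mathbf v\mathbf v^\intercal-I)^2=(m-1)I$. Applying (1) with one slice gives

$$
V=\frac4{N^2}\sum_i\mathbb E\|E_i(\mathbf v\mathbf v^\intercal-I)\|^2=(m-1)\|G\|^2 .
$$

**Step 2: contraction.** Let $\Phi_t=\sum_i\|E_i\|^2$ after $t$ rounds, and condition on those rounds. By (2) and (4), the next update satisfies, before rounding,

$$
\mathbb E\sum_i\Big\|Z_i+\frac N2\hat G_i-C(\mathbf w_i)\Big\|^2
=\frac{N^2}4\,\mathbb E\|\hat G-G\|^2\le\frac{m-1}M\,\Phi_t\le\frac{\Phi_t}{16}.
$$

For an integer $k$ and a real $s$, we have $|\operatorname{round}(s)-s|\le|s-k|$, and hence $|\operatorname{round}(s)-k|\le2|s-k|$. The entries of $C(\mathbf w_i)$ are integers, so rounding multiplies the squared error by at most four.

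These entries are outputs of $\mathcal C$ at standard basis vectors $\mathbf z$. By the definition of precision, they have magnitude at most $2^{L_0}$. Clipping therefore does not increase the error, and $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t/4$.

Now $\Phi_0\le Nm^24^{L_0}$, and $\Phi_R$ is a nonnegative integer. It follows that

$$
\Pr(\Phi_R\neq0)\le\mathbb E\Phi_R\le Nm^24^{L_0-R}\le\delta .
$$

**Step 3: size and precision.** Beyond $\mathcal C$, model (3) needs $m^2+N+Nm^2$ inputs, the constant $-1$, and at most $2m^2+2m+N(2m^2+2m+2)$ gates. The total is at most $16Nm^2$. The entries of each $Z_i$ are bounded by $2^{L_0}$, so the precision is $L_0+O(\log(2Nm))=O(R)$. Only the data change between rounds. ∎

### A.3 ENCODING PAIRS IN A JACOBIAN

Fix an integer $h\ge1$, put $K=dh$ and $m=(2K)^r$, and let $q>rK$ be a prime. Let $A_t(X)$ and $B_t(Y)$, for $1\le t\le d$, be $d\times d$ matrices of polynomials over $\mathbb F_q$ with individual degree less than $h$.

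We define linear operators on $\mathbb F_q[X]^d$. The operator $\mathsf A_t$ is multiplication by $A_t(X)$. For $\tau\in\mathbb F_q$, the operator $\mathsf B_t^\tau$ acts by

$$
\mathsf B_t^\tau(\xi X^k)=B_t(\tau k)\,\xi X^k\qquad(\xi\in\mathbb F_q^d,\ k\in\mathbb N^r).
$$

For a scalar polynomial $\varphi$, let $\mathsf U_\tau\varphi$ be the first coordinate of $\mathsf A_1\mathsf B_1^\tau\cdots\mathsf A_d\mathsf B_d^\tau(\varphi\,\mathbf e_1)$.

**Lemma 1.** *There is a polynomial $\sigma(X,Y,\tau)$, of individual degree less than $K$ in $X$ and $Y$ and of degree less than $rK$ in $\tau$, such that for all $k$ and $\tau$,*

$$
\mathsf U_\tau X^k=X^k\,\sigma(X,\tau k,\tau), \tag{5}
$$

$$
\sigma(X,Y,0)=\big[A_1(X)B_1(Y)\cdots A_d(X)B_d(Y)\big]_{11}. \tag{6}
$$

*Proof.* Write $A_t(X)=\sum_{\alpha\in[h]^r}A_{t,\alpha}X^\alpha$. For $\alpha^1,\dots,\alpha^d\in[h]^r$, put $s_t=\alpha^{t+1}+\dots+\alpha^d$, with $s_d=0$. Define

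$$
\sigma(X,Y,\tau)\triangleq\sum_{\alpha^1,\dots,\alpha^d}X^{s_0}\,
\big[A_{1,\alpha^1}B_1(Y+\tau s_1)\cdots A_{d,\alpha^d}B_d(Y+\tau s_d)\big]_{11}.
$$

Apply the operators to $X^k\mathbf e_1$ from right to left, expanding each $\mathsf A_t$ into monomials. In the term indexed by $\alpha^1,\dots,\alpha^d$, the operator $\mathsf B_t^\tau$ acts on the monomial $X^{k+s_t}$. It contributes $B_t(\tau k+\tau s_t)$, which proves (5).

Setting $\tau=0$ removes the shifts, and summing over each $\alpha^t$ gives (6). The degree in each $X_l$ and each $Y_l$ is at most $d(h-1)$. Each $B_t$ has total degree at most $r(h-1)$, so the degree in $\tau$ is at most $rd(h-1)$. ∎

**Lemma 2.** *There is a constant $c_0=c_0(r)\geq1$ with the following property. Given a list $\mathcal B$ of $gh^r$ right items and $\tau\in\{1,\dots,rK\}$, one can build a graph $\mathcal C_\tau$ of size at most $S_0=c_0gd^3hm$ that computes $C_\tau(\mathbf w)\mathbf z$ for an $m\times m$ matrix $C_\tau(\mathbf w)$. Given a list $\mathcal A$ of $h^r$ left items, one can build an integer vector $\mathbf w(\mathcal A)$. Moreover:*

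1. *Each construction takes $O(S_0)$ operations in $\mathbb F_q$.*
2. *The graph $\mathcal C_\tau$ has precision $O(d\log(qS_0))$ at $(\mathbf 0,\mathbf w(\mathcal A))$.*
3. *The $rK$ matrices $C_\tau(\mathbf w(\mathcal A))$ yield $\sum_{a\in\mathcal A,\,b\in\mathcal B}Q(a,b)\bmod q$ in $O(Km^2)$ operations in $\mathbb F_q$.*

*Proof.*

**Step 1: interpolation.** Index $\mathcal A$ by $[h]^r$, and let $A_t(X)$ interpolate its $t$-th matrices with individual degree less than $h$. Split $\mathcal B$ into $g$ groups of size $h^r$ and define polynomials $B_t(Y)$ for each group in the same way.

Let $\Omega=[2K]^r$, so that $|\Omega|=m$. The vector $\mathbf w(\mathcal A)$ lists the entries of $A_t(\omega)$ for all $t$ and all $\omega\in\Omega$. It has $d^3m$ coordinates.

**Step 2: the graph for one group.** We first work over $\mathbb F_q$. The state consists of the coefficients of $d$ polynomials with exponents in $\Omega$. Initially the first polynomial has coefficient vector $\mathbf z$, and the others are zero. For $t=d,d-1,\dots,1$, perform four operations:

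- (a) For each $k\in\Omega$, multiply the vector of coefficients of $X^k$ by the constant matrix $B_t(\tau k)$.
- (b) Evaluate all $d$ polynomials on $\Omega$, by applying a $2K\times2K$ Vandermonde matrix along each of the $r$ axes.
- (c) For each $\omega\in\Omega$, multiply the vector of values at $\omega$ by $A_t(\omega)$, read from $\mathbf w$.
- (d) Apply the inverse of (b), which exists because $q>2K$.

The output is the coefficient vector of the first polynomial. Operations (a) and (c) use $O(d^2m)$ nodes. Operations (b) and (d) use $O(dKm)=O(d^2hm)$ nodes. One group thus needs $O(d^3hm)$ nodes in total.

Operation (a) applies $\mathsf B_t^\tau$. Operations (b)–(d) apply $\mathsf A_t$ whenever the product has individual degree less than $2K$. If the input is $X^k$ with $k\in[K]^r$, all individual degrees stay at most $K-1+d(h-1)<2K$. On these inputs the output is therefore $\mathsf U_\tau X^k$.

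**Step 3: the integer graph.** Run the $g$ graphs on shared inputs $(\mathbf z,\mathbf w)$ and add their outputs. Represent all constants, and all coordinates of $\mathbf w(\mathcal A)$, by integers in $[q]$, and perform the arithmetic over $\mathbb Z$. This is $\mathcal C_\tau$. It is linear in $\mathbf z$, has size at most $S_0$ for a suitable $c_0$, and reduces modulo $q$ to the computation above.

It has $O(d)$ layers. Each value in a layer is a sum of at most $S_0$ values from the previous layer, multiplied by numbers in $[q]$. This gives claim 2.

The one-dimensional evaluation and interpolation matrices take $O(K^3)\le O(m)$ field operations to compute. Applying them along each axis produces all $A_t(\omega)$, or all $B_t(\tau k)$ for one group, in $O(d^3hm)$ operations. This gives claim 1.

**Step 4: decoding.** Let $\sigma=\sum_{\alpha\in[K]^r}\sigma_\alpha(Y,\tau)X^\alpha$ be the sum, over the $g$ groups, of the polynomials from Lemma 1. Write $C_\tau=C_\tau(\mathbf w(\mathcal A))\bmod q$. By (5),

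$$
(C_\tau)_{k+\alpha,\,k}=\sigma_\alpha(\tau k,\tau)\qquad(k,\alpha\in[K]^r).
$$

Define $F(\tau)=\sum_{i,j\in[h]^r}\sigma(i,j,\tau)$. This polynomial has degree less than $rK$, and (6) gives

$$
F(0)=\sum_{a\in\mathcal A,\,b\in\mathcal B}Q(a,b)\quad\text{in }\mathbb F_q .
$$

Let $(\lambda_k)_{k\in[K]^r}$ be the Lagrange basis of the grid $[K]^r$. For $\tau\ne0$, interpolation in $Y$ gives $\sigma_\alpha(j,\tau)=\sum_k\lambda_k(j/\tau)\,\sigma_\alpha(\tau k,\tau)$. Hence

$$
F(\tau)=\sum_{k,\alpha\in[K]^r}\Big(\sum_{i\in[h]^r}i^\alpha\Big)\Big(\sum_{j\in[h]^r}\lambda_k(j/\tau)\Big)(C_\tau)_{k+\alpha,\,k}.
$$

Both weights are products of $r$ one-dimensional sums, which can be tabulated in $O(K^3)$ operations. Each $F(\tau)$ thus takes $O(m^2)$ operations. The points $1,\dots,rK$ are distinct and nonzero in $\mathbb F_q$, so one more interpolation recovers $F(0)$. This gives claim 3. ∎

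### A.4 OPTIMALITY

*Proof of Theorem 2.* Suppose such an algorithm exists. Decreasing $\varepsilon$ if necessary, assume $\varepsilon\le\mu$. We solve a pair problem with parameters $n$ and $d$, for $n$ large. Below, $\tilde O$ hides fixed powers of $d$ and $\log n$.

**Step 1: parameters.** Set

$$
r=\lceil4/\varepsilon\rceil,\qquad S=\lceil n^{1/(2c+2)}\rceil,\qquad M=\lfloor S^\mu\rfloor,\qquad N=\lfloor S^\nu\rfloor .
$$

Then $r\geq8$ and $NM^2\le S$. We may assume $d\le n^\gamma$ for any fixed $\gamma>0$, since otherwise exhaustive search already takes time $d^{O(1)}$.

Let $h$ be the largest integer with $16(2dh)^r\le M$, and set

$$
K=dh,\qquad m=(2K)^r,\qquad g=\Big\lfloor\frac S{2c_0d^3hm}\Big\rfloor .
$$

We have $m\le\sqrt S$ and $h\le S^{1/r}$. For sufficiently small $\gamma$, it follows that $h\ge1$, $g\ge1$ and $rK\le n$. The maximality of $h$ gives $m\ge M/(16\cdot2^r)$.

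Choose a prime $q$ with $n^2d^{2d}<q\le2n^2d^{2d}$. Random sampling finds one with high probability in time $\tilde O(1)$. Each operation in $\mathbb F_q$ also takes time $\tilde O(1)$.

**Step 2: the reduction.** Split the right items into blocks of size $gh^r$, and the left items into blocks of $N$ lists of size $h^r$. Pad the last blocks with items whose matrices are zero. Both block sizes are at most $S\le n$.

For each right block and each $\tau\in\{1,\dots,rK\}$, build $\mathcal C_\tau$ by Lemma 2 and form model (3). Since $m\le M/16$, its size is at most $S/2+16Nm^2\le S$. Take $\delta=n^{-4}$ in Theorem 1. The number of rounds $R$ and the precision of every call are then $\tilde O(1)$.

Preprocess each model independently $R$ times, and use copy $t$ only in round $t$ of Algorithm 1. The batch in that round is then independent of the copy that answers it. So (2) applies even if its expectation includes the randomness of preprocessing.

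For each pair of blocks and each $\tau$, run Algorithm 1 on the $N$ vectors $\mathbf w(\mathcal A)$ of the left block. There are at most $4n^3$ runs, so all are correct with probability at least $1-4/n$. Decoding by Lemma 2 and adding the results gives $\sum_{a,b}Q(a,b)\bmod q$.

Each $Q(a,b)$ is an integer between $0$ and $d^{2d}$, so this sum is less than $q$. It is nonzero modulo $q$ exactly when the answer to the pair problem is yes.

**Step 3: running time.** There are at most $n\cdot rK=\tilde O(nS)$ models. Building and preprocessing them takes time $\tilde O(nS^{c+1})=\tilde O(n^{3/2})$.

Since $h^r=m/(2d)^r$ and $g\ge S/(4c_0d^3hm)$, the number of pairs of blocks is at most

$$
\frac{4n^2}{Ngh^{2r}}=\tilde O\Big(\frac{n^2h}{NmS}\Big)=\tilde O\Big(\frac{n^2h}{NMS}\Big).
$$

Each pair needs $rK\cdot R=\tilde O(h)$ calls, and each call takes time $\tilde O(NMS^{1-\varepsilon})$. Preparing the batches, updating the guesses and decoding add $\tilde O(NS)$ per call. This is within the same bound because $\varepsilon\le\mu$.

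Using $h^2\le S^{2/r}\le S^{\varepsilon/2}$, the total time is

$$
\tilde O\big(n^{3/2}+n^2h^2S^{-\varepsilon}\big)
=\tilde O\big(n^{3/2}+n^{2-\varepsilon/(4c+4)}\big).
$$

This contradicts Assumption 1. ∎

### A.5 COROLLARIES

It suffices to obtain an algorithm satisfying (2) on the instances used by Algorithm 1.

*Proof of Corollary 1.* On these instances $\nabla_{\mathbf x}f(\mathbf x_i;\boldsymbol\theta)=\mathbf 0$ for every $\boldsymbol\theta$, and $f$ is linear in $\boldsymbol\theta$. The exact and sliced objectives are therefore $\langle G,\boldsymbol\theta\rangle$ and $\langle\hat G_M,\boldsymbol\theta\rangle$. Their penalized minimizers are $\hat{\boldsymbol\theta}=-G$ and $\hat{\boldsymbol\theta}_M=-\hat G_M$. By (1), the output $\hat G=-\tilde{\boldsymbol\theta}$ satisfies (2). ∎

*Proof of Corollary 2.* On these instances each $H_i$ is a linear function of $\boldsymbol\theta$. So $U$ is a quadratic form, and $\sum_jU(\mathbf e_j)=V$, where $j$ ranges over the coordinates of $\boldsymbol\theta$.

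Put $\eta=\ell-T$. Since $U(\mathbf 0)=0$, we have $\eta(\mathbf 0)=0$ almost surely. Fatou's lemma, along any sequence $t\to0$, gives

$$
\mathbb E\big(\partial_j\eta(\mathbf 0)\big)^2\le\liminf_{t\to0}\frac{\mathbb E\,\eta(t\mathbf e_j)^2}{t^2}\le\frac{U(\mathbf e_j)}M .
$$

Summing over $j$ yields $\mathbb E\|\nabla\ell(\mathbf 0)-G\|^2\le V/M$. Thus $\hat G=\nabla\ell(\mathbf 0)$ satisfies (2). ∎
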